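# Quantitative Statistical Robustness of Fair Capital Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that computes its risk capital from noisy data must also divide it among its $d$ business units. The division is fair if no group of units is charged more than it would need on its own. Wang, Xu and Ma [1] showed that the estimated total capital is quantitatively robust for CVaR and related risk measures. We ask how robust a fair division can be. We consider any law invariant coherent risk measure that is finite on $\mathscr L^1$ and is not the expectation. Losses and allocations are measured in the $\ell_1$ norm, and the centred $p$-th moment of the loss vector is at most one, for a fixed $p\in(1,2]$. For $d\ge3$ and every small tolerance $\varepsilon\ge0$ in the fairness constraints, the best robustness constant of asymptotically $\varepsilon$-fair estimators lies between $\min\{(cd)^{d/2},1/\varepsilon\}$ and $\min\{d^{d/2},1/\varepsilon\}$, up to factors independent of $d$ and $\varepsilon$. Here $c>0$ is absolute. Thus every exactly fair rule amplifies some data errors superexponentially in the number of units, whereas any positive tolerance gives a bound free of that number. The lower bound comes from anti-Hadamard matrices. The bound $1/\varepsilon$ is attained by a smoothed Euler rule whose risk spectrum is selected with fractional Brownian noise. For CVaR at level at least $1/2$ we also find the sharp dependence on the level.

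**Keywords.** Quantitative robustness, capital allocation, core, law invariant coherent risk measures, Kantorovich metric, anti-Hadamard matrices.

## 1 Introduction

Risk capital is computed from data, and data contain errors. Cont et al. [2] and Krätschmer et al. [3] studied when a small change in the law of the data causes only a small change in the law of the estimated capital. Following Guo and Xu [4], Wang, Xu and Ma [1] made this quantitative. They bound the Kantorovich distance between the laws of the estimators by a constant times a Fortet–Mourier distance between the laws of the data, uniformly in the sample size. One reason they give for wanting such a bound is that changing an allocation of capital is costly. Their results, however, concern a single risk figure and do not cover the allocation itself.

The standard requirement on an allocation is that of Denault [5]: the total capital is distributed, and no group of units pays more than its stand-alone capital. Such allocations form the core of a cooperative game, which is nonempty for coherent risk measures [5, 6]. We call them fair. The Euler rule [7, 8] is fair whenever it is defined, but it is a gradient of a nonsmooth function and can jump. Grechuk [9] extends it to points of nondifferentiability. Other fair rules, such as the nucleolus [10], are continuous. This leaves open whether some fair rule is about as robust as the total capital.

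The closest work that we know of is by Kumabe and Yoshida [11]. They introduced Lipschitz constants as a criterion for approximate core allocations, and constructed such allocations for matching and spanning tree games. Csóka and Pintér [12] showed that fair risk allocation conflicts with symmetry and strong monotonicity, which is an axiomatic obstruction. We are not aware of an earlier determination of the robustness that fair capital allocation can achieve.

Our contributions are as follows. The first three concern a law invariant coherent risk measure that is finite on $\mathscr L^1$ and differs from the expectation, and losses with centred $p$-th moment at most one, where $1<p\le2$.

First, the best robustness constant of exactly fair allocation is $d^{d/2}e^{O(d)}$. The lower bound holds for all asymptotically fair estimators, including randomized ones, and needs only two scenarios.

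Second, we construct a rule that distributes the total capital exactly, overcharges no group by more than $\varepsilon$, and has robustness constant $O(1/\varepsilon)$ uniformly in $d$.

Third, we show that for small $\varepsilon$ the order $1/\varepsilon$ is optimal throughout the range $1/\varepsilon\le(cd)^{d/2}$. Theorem 4.2 combines these three results.

Fourth, we give several applications. Exponential instability already occurs in a two-scenario model with random exposures. The nucleolus has a superexponential Lipschitz constant. We also find the optimal order, uniformly in $d$, for proportional hazard risk measures that are finite on $\mathscr L^p$, except at one value of their parameter. These have unbounded spectra, a case left aside in [1].

Section 2 states the problem. Section 3 develops three tools, and Section 4 proves the robustness bounds. Section 5 contains the applications. Two technical proofs are in the appendix.

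## 2 Problem statement

Write $[d]=\{1,\dots,d\}$. For $x\in\mathbb R^d$ and $I\subset[d]$ put
$$x(I)=\sum_{i\in I}x_i,\qquad |x|=\sum_{i=1}^d|x_i|.$$
Thus $|x-x'|$ is the total error in a vector of losses, or the total change in an allocation. Random variables are defined on an atomless probability space, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Let $\mathscr P_1$ be the set of laws on $\mathbb R^d$ with finite mean. The Kantorovich metric is
$$\mathsf d_K(P,Q)=\inf\{\mathbb E|X-X'|:\ X\sim P,\ X'\sim Q\}.$$

Throughout, $p\in(1,2]$ is fixed and $p'=p/(p-1)$. The admissible laws of the loss vector $X$ are
$$\mathscr M_p=\{P\in\mathscr P_1:\ \|X-\mathbb EX\|_p\le1\ \text{for }X\sim P\}.$$
The bound $1$ fixes the monetary unit. We write $C$ for absolute constants and $C_p$ for constants depending only on $p$. Both may change from line to line.

Let $\rho:\mathscr L^p\to\mathbb R$ be a law invariant coherent risk measure. That is, $\rho$ is nondecreasing and sublinear, depends only on the law of its argument, and satisfies $\rho(Y+t)=\rho(Y)+t$. Let $Y^\downarrow$ be the nonincreasing rearrangement of $Y$ on $(0,1)$. Kusuoka's representation [13, 14] states that
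$$\rho(Y)=\sup_{\sigma\in\Sigma}\int_0^1\sigma Y^\downarrow. \tag{2.1}$$
Here $\Sigma$ consists of all nonincreasing probability densities $\sigma\in L^{p'}(0,1)$ such that $\int\sigma Y^\downarrow\le\rho(Y)$ for every $Y$. Its elements are called spectra. It is convex and closed in $L^{p'}(0,1)$. Set
$$K=\sup_{\sigma\in\Sigma}\|\sigma\|_\infty=\sup_{\mathbb P(F)>0}\frac{\rho(\mathbf 1_F)}{\mathbb P(F)}\in[1,\infty].$$
The risk measure extends to a finite one on $\mathscr L^1$ exactly when $K<\infty$, and then
$$|\rho(Y)-\rho(Y')|\le K\,\mathbb E|Y-Y'|. \tag{2.2}$$
For $\mathrm{CVaR}_\alpha$ we have $K=1/(1-\alpha)$.

**Definition 2.1 (Fair allocation).** Let $\varepsilon\ge0$ and $X\sim P$. A vector $a\in\mathbb R^d$ is *$\varepsilon$-fair* for $P$ if
$$a(I)\le\rho(X(I))+\varepsilon\quad\text{for all }I\subset[d],\qquad a([d])\ge\rho(X([d]))-\varepsilon.$$
The set of these vectors is denoted by $\mathcal C_\varepsilon(P)$.

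The set $\mathcal C_0(P)$ is the core. It contains every subgradient of the sublinear function $\lambda\mapsto\rho(\langle\lambda,X\rangle)$ at $(1,\dots,1)$, so it is nonempty. When the subgradient is unique, it is the Euler allocation.

An estimator $\widehat A_N$ is a measurable, possibly randomized, $\mathbb R^d$-valued function of $N$ observations. Write $\mathrm{law}_P(\widehat A_N)$ for its law when the observations are i.i.d. with law $P$.

**Definition 2.2 (Optimal robustness constant).** A sequence $\{\widehat A_N\}$ is *$L$-robust* if
$$\mathsf d_K\big(\mathrm{law}_P(\widehat A_N),\mathrm{law}_Q(\widehat A_N)\big)\le L\,\mathsf d_K(P,Q)\qquad\text{for all }P,Q\in\mathscr M_p,\ N\in\mathbb N. \tag{2.3}$$
It is *asymptotically $\varepsilon$-fair* if the distance from $\widehat A_N$ to $\mathcal C_\varepsilon(P)$ tends to zero in probability under every $P\in\mathscr M_p$. Let $L_\rho(d,\varepsilon)$ be the infimum of all $L$ for which some sequence has both properties.

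Inequality (2.3) is the robustness notion of [1] for vector-valued estimators. Fortet–Mourier metrics of higher order are covered in Remark 4.1. For upper bounds we use plug-in estimators $A(P_N)$, where $P_N$ is the empirical law. The next lemma is the vector form of the Kantorovich case of the main theorem of [1].

**Lemma 2.1.** *Let $A:\mathscr P_1\to\mathbb R^d$ be $L$-Lipschitz for $\mathsf d_K$, with $A(P)\in\mathcal C_\varepsilon(P)$ for all $P\in\mathscr M_p$. Then $\{A(P_N)\}$ is $L$-robust and asymptotically $\varepsilon$-fair.*

**Proof.** Draw i.i.d. pairs $(X^k,\tilde X^k)$ from an optimal coupling of $P$ and $Q$. Then
$$\mathbb E|A(P_N)-A(Q_N)|\le\frac LN\sum_{k=1}^N\mathbb E|X^k-\tilde X^k|=L\,\mathsf d_K(P,Q).$$
Moreover $\mathsf d_K(P_N,P)\to0$ almost surely, so $A(P_N)\to A(P)$. ∎

## 3 Ill-conditioned matrices, soft ranks and spectra

The first subsection prepares the lower bound. The other two prepare the upper bound. The Euler allocation has the form $\mathbb E[X\sigma(U)]$, where $U$ is the rank of the total loss and $\sigma$ attains the supremum in (2.1). Both ingredients can jump, and we replace each by a stable version.

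### 3.1 Ill-conditioned 0–1 matrices

For an invertible $n\times n$ matrix $B$ with entries in $\{0,1\}$, define
$$\Gamma(B)=\max_{s\in[-1,1]^n}|B^{-1}s|.$$
Taking a column of $B$ for $s$ shows that $\Gamma(B)\ge1$. The maximum is attained at a sign vector, which is a difference of two 0–1 vectors. Hence
$$\Gamma(B)/2\le|B^{-1}y|\le\Gamma(B)\qquad\text{for some }y\in\{0,1\}^n. \tag{3.1}$$

Let $\Gamma_n$ be the largest value of $\Gamma(B)$ in order $n$. Building on Håstad [15], Alon and Vũ [16] proved that the inverse of a 0–1 matrix of order $n$ can have an entry of absolute value at least $n^{n/2}2^{-(2+o(1))n}$. Hadamard's determinant inequality bounds all such entries by $n^{n/2}2^{1-n}$. Therefore there is an absolute $c_0\in(0,1]$ with
$$(c_0n)^{n/2}\le\Gamma_n\le3n^{n/2}\qquad(n\ge1). \tag{3.2}$$

A positive tolerance calls for a matrix whose conditioning matches that tolerance. The following lemma, proved in Appendix A, provides one at every scale.

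**Lemma 3.1.** *There is an absolute constant $c>0$ with the following property. If $d\ge3$ and $1\le G\le\max\{1,(cd)^{d/2}\}$, then some invertible 0–1 matrix $B$ of order at most $d-2$ satisfies $G/3\le\Gamma(B)\le G$.*

From now on $c$ denotes this constant.

### 3.2 Soft ranks

It is natural to blur the ranks with a single bandwidth, but this is not enough for unbounded losses. A scenario with small gross loss $|X|$ can leave the tail and be replaced by one with very large gross loss, which moves much capital. We therefore rank the scenarios with large gross loss first, using a wider bandwidth.

**Lemma 3.2.** *Let $r,b>0$. To every finitely valued random vector $X$ in $\mathbb R^d$ one can attach a uniform variable $U$ on $(0,1)$, with the law of $(X,U)$ determined by that of $X$, as follows. Put $S=X([d])$ and $z_u=\mathbb P(U\le u\mid X)$. For every $u\in[0,1]$,*
$$\mathbb E[Sz_u]\ge\int_0^uS^\downarrow-bu-b(2/r)^p\,\mathbb E|X|^p. \tag{3.3}$$
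*If $X'$ is another finitely valued vector on the same space, with weights $z'_u$, then*
$$\mathbb E|Xz_u-X'z'_u|\le\Big(25+\frac{8r}{(1-2^{1-p})b}\Big)\mathbb E|X-X'|. \tag{3.4}$$

**Proof.** *Construction.* Let $\psi(s)=\min\{1,s_+\}$. Put $\Phi_{-1}=0$ and, for $j\ge0$,
$$\Phi_j=\psi\Big(2-\frac{|X|}{2^jr}\Big),\qquad\phi_j=\Phi_j-\Phi_{j-1},\qquad b_j=2^{jp}b.$$
The $\phi_j$ are nonnegative and sum to one. If $\phi_j>0$, then $|X|<2^{j+1}r$, and also $|X|>2^{j-1}r$ when $j\ge1$.

Choose $J$ with $\Phi_J\equiv1$ and set $u_J=u$. For $j=J,J-1,\dots,0$, choose $t_j\in\mathbb R$ such that
$$y_j=\psi\Big(\frac{S-t_j}{b_j}\Big)\quad\text{satisfies}\quad\mathbb E[\Phi_jy_j]=u_j,$$
and set $u_{j-1}=\mathbb E[\Phi_{j-1}y_j]$. Such a $t_j$ exists by continuity, because $0\le u_j\le\mathbb E\Phi_j$. By monotonicity in $t_j$, the variable $y_j$ is uniquely determined on $\{\Phi_j>0\}$ and is nondecreasing in $u_j$ there. Define
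$$z_u=\sum_j\phi_jy_j\in[0,1].$$
This does not depend on $J$. It is nondecreasing in $u$ by downward induction, and
$$\mathbb Ez_u=\sum_j(u_j-u_{j-1})=u.$$
Consequently, on each atom of $X$, the map $u\mapsto z_u$ is a continuous distribution function on $[0,1]$. Take it as the conditional distribution function of $U$. Then $U$ is uniform.

*Proof of (3.3).* Let
$$O_j=\min_t\{tu_j+\mathbb E[\Phi_j(S-t)_+]\}.$$
The Rockafellar–Uryasev formula [17] gives $O_J=\int_0^uS^\downarrow$. For $j\ge1$,
$$\mathbb E[\Phi_{j-1}\mathbf 1_{S\ge t_j+b_j}]\le u_{j-1}\le\mathbb E[\Phi_{j-1}\mathbf 1_{S>t_j}].$$
Hence the minimum defining $O_{j-1}$ is attained at some $t\in[t_j,t_j+b_j]$. Using this $t$ in $O_j$ gives
$$O_j-O_{j-1}\le\mathbb E\big[\phi_j\big(ty_j+(S-t)_+\big)\big]\le\mathbb E[\phi_jy_jS]+b_j\mathbb E\phi_j.$$
The last step holds because $(S-t)_+-y_j(S-t)$ vanishes unless $S\in[t_j,t_j+b_j]$, where it is at most $b_j$. For $j=0$, the choice $t=t_0+b_0$ gives
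$$O_0\le\mathbb E[\phi_0y_0(S+b)]\le\mathbb E[\phi_0y_0S]+bu.$$
Add these inequalities and use $\sum_{j\ge1}2^{jp}\phi_j\le(2|X|/r)^p$.

*Proof of (3.4).* Mark the objects built from $X'$ with a prime, and use a common $J$. Put $\Delta=\mathbb E|X-X'|$ and
$$\tilde y_j=\psi\Big(\frac{S'-t_j}{b_j}\Big),\qquad\delta_j=\frac{\Delta}{b_j}+\mathbb E|\Phi_j-\Phi'_j|+\mathbb E|\Phi_{j-1}-\Phi'_{j-1}|.$$
Let $\Psi$ be any of $\Phi_j,\Phi_{j-1},\phi_j$. Then $\mathbb E|\Psi y_j-\Psi'\tilde y_j|\le\delta_j$. The difference $\tilde y_j-y'_j$ has constant sign, so
$$\mathbb E\big[\Phi'_j|\tilde y_j-y'_j|\big]=\big|\mathbb E[\Phi'_j\tilde y_j]-u'_j\big|\le\delta_j+|u_j-u'_j|.$$
Since $\Psi'\le\Phi'_j$, it follows that
$$\mathbb E|\Psi y_j-\Psi'y'_j|\le2\delta_j+|u_j-u'_j|.$$
Taking $\Psi=\Phi_{j-1}$ gives $|u_{j-1}-u'_{j-1}|\le2\delta_j+|u_j-u'_j|$. Starting from $u_J=u'_J$ and then taking $\Psi=\phi_j$, we obtain
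$$\mathbb E|\phi_jy_j-\phi'_jy'_j|\le2\sum_{i\ge j}\delta_i.$$
The support property of $\phi_j$ gives
$$|X\phi_jy_j-X'\phi'_jy'_j|\le|X-X'|\min\{\phi_jy_j,\phi'_jy'_j\}+2^{j+1}r\,|\phi_jy_j-\phi'_jy'_j|.$$
Summing over $j$ and taking expectations yields
$$\mathbb E|Xz_u-X'z'_u|\le\Delta+8\sum_{i\ge0}2^ir\delta_i.$$
As a function of $|X|$, the quantity $2^ir\Phi_i$ has slope $-1$ on $(2^ir,2^{i+1}r)$ and slope zero elsewhere. These intervals are disjoint, so $\sum_i2^ir|\Phi_i-\Phi'_i|\le|X-X'|$. Therefore
$$\sum_{i\ge0}2^ir\delta_i\le\Big(\frac{r}{(1-2^{1-p})b}+3\Big)\Delta,$$
which proves (3.4). ∎

### 3.3 A stable choice of spectrum

Assume $K<\infty$. Every $\sigma\in\Sigma$ can be written as $\sigma(s)=\nu_\sigma([s,1])$ almost everywhere, for a measure $\nu_\sigma$ on $(0,1]$ with
$$\nu_\sigma((0,1])\le K,\qquad\int u\,\nu_\sigma(du)=1. \tag{3.5}$$
We need a nearly maximizing spectrum that is Lipschitz in $L^{p'}$ when the quantile function is perturbed in $L^1$. We obtain it by differentiating a randomly perturbed maximum, a device known from online learning [18, 19]. What makes it work here is that monotone spectra can be paired with very rough noise at bounded cost.

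**Lemma 3.3.** *Let $K<\infty$ and $\varepsilon>0$. There is a map $q\mapsto\sigma_q$ from $L^p(0,1)$ to $\Sigma$ such that*
$$\int\sigma_qq\ge\sup_{\sigma\in\Sigma}\int\sigma q-\frac\varepsilon2,\qquad\|\sigma_q-\sigma_{\tilde q}\|_{p'}\le\frac{C_pK^{1+1/p}}{\varepsilon}\,\|q-\tilde q\|_1.$$

**Proof.** Let $W$ be fractional Brownian motion with Hurst index $H=1/p'\le1/2$. For a step function $k=\sum_j\lambda_j\mathbf 1_{(0,u_j)}$, the spectral representation of $W$ [20] and the Sobolev embedding $\dot H^{1/2-H}(\mathbb R)\subset L^{1/H}(\mathbb R)$ give
$$\mathbb E\Big(\sum_j\lambda_jW_{u_j}\Big)^2=c_H\int_{\mathbb R}|\hat k(\omega)|^2|\omega|^{1-2H}d\omega\ge C_p^{-2}\|k\|_{p'}^2.$$
For $p=2$ this is the Itô isometry. Let $f\in L^p(0,1)$. By Hölder's inequality and the Riesz theorem, the closed linear span of $(W_u)_{u\le1}$ contains a unique Gaussian variable $\xi_f$, linear in $f$, with
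$$\mathbb E[\xi_fW_u]=\int_0^uf\quad(0\le u\le1),\qquad\|\xi_f\|_2\le C_p\|f\|_p. \tag{3.6}$$

For $\eta>0$ define
$$M(q)=\sup_{\sigma\in\Sigma}\Big\{\int\sigma q+\eta\int W_u\,\nu_\sigma(du)\Big\},\qquad V(q)=\mathbb EM(q).$$
The variable $M(q)$ is a Lipschitz function of the path of $W$, so it is measurable and square integrable. The function $V$ is convex, and $V(q)\ge\sup_\sigma\int\sigma q$ because $W$ is centred. By (3.5) and self-similarity,
$$V(0)\le2\eta\,\mathbb E\sup_{u>0}\frac{|W_u|}{u+1/K}=2\eta K^{1-H}\,\mathbb E\sup_{u>0}\frac{|W_u|}{1+u}\le C_p\eta K^{1/p}.$$
The last expectation is finite by splitting into dyadic intervals, since $H<1$. Choose $\eta$ so that the right-hand side equals $\varepsilon/2$.

We have $\int\sigma f=\int(\int_0^uf)\,\nu_\sigma(du)$. Replacing $q$ by $q+tf$ in $M$ therefore amounts to shifting $W_u$ by $(t/\eta)\int_0^uf$. The Cameron–Martin formula gives
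$$V(q+tf)=\mathbb E\Big[M(q)\exp\Big(\frac{t\xi_f}{\eta}-\frac{t^2\,\mathbb E\xi_f^2}{2\eta^2}\Big)\Big].$$
By (3.6), $V$ has a Gâteaux derivative $\sigma_q\in L^{p'}(0,1)$, given by
$$\int\sigma_qf=\eta^{-1}\,\mathbb E[M(q)\xi_f].$$
Since $|M(q)-M(\tilde q)|\le K\|q-\tilde q\|_1$, this formula and (3.6) prove the Lipschitz bound.

By convexity, for every $f\in L^p(0,1)$,
$$\int\sigma_qf\le V(q+f)-V(q)\le\sup_{\sigma\in\Sigma}\int\sigma f.$$
The separation theorem shows that $\sigma_q\in\Sigma$. Taking $f=-q$ in the first inequality gives $\int\sigma_qq\ge V(q)-V(0)$, which proves the remaining claim. ∎

## 4 Statistical robustness of fair allocations

### 4.1 Lower bounds

Let $F$ be an event of probability $\pi\in(0,1)$, and put
$$g=g(\pi)=\rho(\mathbf 1_F)+\rho(-\mathbf 1_F).$$
If $\rho$ is not the expectation, then $\Sigma$ contains a nonconstant $\sigma$, and
$$g\ge\int_0^\pi\sigma-\int_{1-\pi}^1\sigma>0.$$

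For $n\le d-2$, $w\in\mathbb R^n$ and $\theta>0$, define
$$x^\pm=\big(w,\,-w([n]),\,\pm\theta,\,0,\dots,0\big)\in\mathbb R^d,$$
and let $P^\pm$ be the law of $x^\pm\mathbf 1_F$. The two laws differ in one entry of one scenario, so $\mathsf d_K(P^+,P^-)\le2\pi\theta$. The next lemma shows that every nearly hedged group of units constrains the change in the allocation.

**Lemma 4.1.** *Let $a^\pm\in\mathcal C_\varepsilon(P^\pm)$, and put $e_i=a_i^+-a_i^--gw_i$ for $i\in[n]$. Then $|e(I)|\le6\varepsilon$ for every $I\subset[n]$ with $|w(I)|\le\theta$.*

**Proof.** Let $\beta^+=\rho(\mathbf 1_F)$ and $\beta^-=-\rho(-\mathbf 1_F)$. Then $\rho(s\mathbf 1_F)=\beta^\pm s$ when $\pm s\ge0$. Put $f^\pm=a^\pm-\beta^\pm x^\pm$, so that $e=f^+-f^-$ on $[n]$.

Fix a sign, and suppose that $J\subset[d]$ satisfies $0\le\pm x^\pm(J)\le\theta$. Its complement satisfies the same inequalities, because $x^\pm([d])=\pm\theta$. Fairness gives
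$$f^\pm(J)\le\varepsilon,\qquad f^\pm(J^c)\le\varepsilon,\qquad f^\pm([d])\ge-\varepsilon.$$
Hence $|f^\pm(J)|\le2\varepsilon$.

If $0\le w(I)\le\theta$, apply this to $f^+$ with $J=I$, and to $f^-$ with $J=I\cup\{n+2\}$ and $J=\{n+2\}$. We get $|f^+(I)|\le2\varepsilon$ and $|f^-(I)|\le4\varepsilon$. If $-\theta\le w(I)\le0$, exchange the two signs. ∎

**Proposition 4.1.** *Suppose that $\rho$ is not the expectation, and put $\varepsilon_\pi=g\pi^{-1/p}/144$. Let $B$ be an invertible 0–1 matrix of order $n\le d-2$ with $\varepsilon\Gamma(B)\le\varepsilon_\pi$. Then there are two-point laws $P^\pm\in\mathscr M_p$, supported in $\{|x|\le\pi^{-1/p}/2\}$, such that*
$$\mathsf d_K(P^+,P^-)\le\frac{\pi^{1-1/p}}{3\Gamma(B)},\qquad\operatorname{dist}\big(\mathcal C_\varepsilon(P^+),\mathcal C_\varepsilon(P^-)\big)\ge6\varepsilon_\pi. \tag{4.1}$$
*Consequently $L_\rho(d,\varepsilon)\ge g\Gamma(B)/(8\pi)$. In particular, for $d\ge3$ and $0\le\varepsilon\le\varepsilon_\pi$,*
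$$L_\rho(d,\varepsilon)\ge\frac{g}{24\pi}\min\Big\{(cd)^{d/2},\frac{\varepsilon_\pi}{\varepsilon}\Big\}. \tag{4.2}$$

Here and below $1/0=\infty$. The proposition does not require $K<\infty$.

**Proof.** Write $\Gamma=\Gamma(B)$ and take $y$ from (3.1). Put
$$\theta=\frac{\pi^{-1/p}}{6\Gamma},\qquad w=\theta B^{-1}y.$$
Then $|x^\pm|\le2|w|+\theta\le3\theta\Gamma=\pi^{-1/p}/2$. Hence $\|x^\pm\mathbf 1_F\|_p\le1/2$ and $P^\pm\in\mathscr M_p$. The first bound in (4.1) equals $2\pi\theta$.

Each row of $B$ is the indicator of a set $I$ with $w(I)\in\{0,\theta\}$. For any $a^\pm\in\mathcal C_\varepsilon(P^\pm)$, Lemma 4.1 gives $Be\in[-6\varepsilon,6\varepsilon]^n$, so $|e|\le6\varepsilon\Gamma$. Therefore
$$|a^+-a^-|\ge g|w|-|e|\ge\frac{g\theta\Gamma}2-6\varepsilon\Gamma\ge12\varepsilon_\pi-6\varepsilon_\pi.$$
This proves (4.1).

The function $a\mapsto\min\{6\varepsilon_\pi,\operatorname{dist}(a,\mathcal C_\varepsilon(P^-))\}$ is bounded and 1-Lipschitz. Along an asymptotically $\varepsilon$-fair sequence of estimators, its mean tends to $0$ under $P^-$ and to $6\varepsilon_\pi$ under $P^+$. Thus (2.3) forces $6\varepsilon_\pi\le L\,\mathsf d_K(P^+,P^-)$, which gives $L\ge g\Gamma/(8\pi)$.

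For (4.2), apply Lemma 3.1 with $G=\min\{\varepsilon_\pi/\varepsilon,\max\{1,(cd)^{d/2}\}\}$. ∎

The same test function gives half of these lower bounds at any single sample size at which the estimator is $\varepsilon$-fair with probability at least $3/4$ under both laws.

### 4.2 Upper bounds

For exact fairness we use a standard sensitivity argument from linear programming; compare [21].

**Proposition 4.2.** *If $K<\infty$, there is a $K\Gamma_d$-Lipschitz rule $A:\mathscr P_1\to\mathbb R^d$ with $A(P)\in\mathcal C_0(P)$ for all $P$.*

**Proof.** For a set function $v$ on $[d]$, let
$$\mathcal C(v)=\{a:\ a(I)\le v(I)\text{ for all }I,\ a([d])=v([d])\}.$$
This set is compact, and $\mathcal V=\{v:\mathcal C(v)\ne\emptyset\}$ is convex. Fix $\zeta\in\mathbb R^d$ outside every subspace spanned by $d-1$ vectors with entries in $\{0,1\}$. For $v\in\mathcal V$, maximize $\langle\zeta,a\rangle$ over $\mathcal C(v)$.

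At a maximizer, $\zeta$ is a positive combination of linearly independent normals of active constraints, by duality and Carathéodory's theorem. By the choice of $\zeta$, there are exactly $d$ of them. Complementary slackness shows that the maximizer $a(v)$ is unique and equals $B^{-1}v_B$. Here the rows of $B$ are the indicators of the corresponding sets, and $v_B$ lists the values of $v$ on these sets.

The same combination certifies optimality for every $v'$ in the closed convex set $\{v':B^{-1}v'_B\in\mathcal C(v')\}$. Finitely many such sets cover $\mathcal V$. Subdividing a segment in $\mathcal V$ accordingly, we get
$$|a(v)-a(v')|\le\Gamma_d\max_I|v(I)-v'(I)|. \tag{4.3}$$
Apply this to $v(I)=\rho(X(I))$ and use (2.2). ∎

With a positive tolerance, the number of units disappears from the bound.

**Theorem 4.1.** *Let $K<\infty$ and $\varepsilon>0$. For every $d$ there is a rule $A_\varepsilon:\mathscr P_1\to\mathbb R^d$ with the following properties, where $X\sim P$.*

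*(i) For all $P,Q\in\mathscr P_1$,*
$$|A_\varepsilon(P)-A_\varepsilon(Q)|\le C_p\Big(K+\frac{K^{1+1/p}}{\varepsilon}\Big)\mathsf d_K(P,Q).$$

*(ii) The entries of $A_\varepsilon(P)$ sum to $\rho(X([d]))$. The rule commutes with permutations of the units and with translations, and it charges a riskless unit exactly its loss.*

*(iii) If $\|X-\mathbb EX\|_p\le3$, then*
$$\langle\lambda,A_\varepsilon(P)\rangle\le\rho(\langle\lambda,X\rangle)+\varepsilon\max_i|\lambda_i|\qquad\text{for all }\lambda\in\mathbb R^d.$$
*In particular, $A_\varepsilon(P)$ is then $\varepsilon$-fair.*

By (ii) and (iii), for $P\in\mathscr M_p$ every limit point of $A_\varepsilon(P)$ as $\varepsilon\to0$ is a subgradient of $\lambda\mapsto\rho(\langle\lambda,X\rangle)$ at $(1,\dots,1)$. So the rule converges to the Euler allocation whenever that is defined.

**Proof.** Put $L=K+K^{1+1/p}/\varepsilon$.

*Step 1: laws with $\|X\|_p\le3$.* Suppose first that $X$ is finitely valued. Take $U$ and $z_u$ from Lemma 3.2 with $r=K^{1/p}$ and $b=\varepsilon/74$. Take $\sigma=\sigma_q$ from Lemma 3.3 with $q=S^\downarrow$, where $S=X([d])$. Define
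$$A^\circ(X)=\mathbb E[X\sigma(U)]=\int\mathbb E[Xz_u]\,\nu_\sigma(du).$$
The Hardy–Littlewood rearrangement inequality, (2.1) and the bound $\sigma\le K$ give
$$\langle\lambda,A^\circ(X)\rangle\le\rho(\langle\lambda,X\rangle),\qquad|A^\circ(X)|\le K\,\mathbb E|X|. \tag{4.4}$$
Integrate (3.3) against $\nu_\sigma$. By (3.5), Lemma 3.3 and the inequality $6^p\le36$,
$$\sum_iA_i^\circ(X)\ge\int\sigma q-37b\ge\rho(S)-\varepsilon. \tag{4.5}$$

Let $X'$ be a second such vector, with objects $U'$, $z'_u$, $q'$ and $\sigma'$. Then
$$A^\circ(X)-A^\circ(X')=\int\mathbb E[Xz_u-X'z'_u]\,\nu_\sigma(du)+\mathbb E\big[X'(\sigma-\sigma')(U')\big].$$
We bound the first term by (3.4) and (3.5). Since $U'$ is uniform, the second has norm at most $3\|\sigma-\sigma'\|_{p'}$. Rearrangement is a contraction in $L^1$, so $\|q-q'\|_1\le\mathbb E|X-X'|$. Lemma 3.3 now gives
$$|A^\circ(X)-A^\circ(X')|\le C_pL\,\mathbb E|X-X'|. \tag{4.6}$$
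The value $A^\circ(X)$ depends only on the law of $X$. Finitely supported laws are $\mathsf d_K$-dense among the laws with $\|X\|_p\le3$, as one sees by taking conditional expectations on finite partitions. Hence $A^\circ$ extends to all of these laws, and (4.4)–(4.6) persist.

*Step 2: all laws.* For integrable $X$, put $Y=X-\mathbb EX$. Let $RY$ be the radial truncation of Lemma B.1. It satisfies $\|RY\|_p\le3$ and $|RY|\le|Y|$, equals $Y$ if $\|Y\|_p\le3$, and is 3-Lipschitz in $\mathscr L^1$. Set
$$m_i=\mathbb E|Y_i|,\qquad D=\rho(Y([d]))-\sum_iA_i^\circ(RY),$$
and define
$$A_\varepsilon(P)=\mathbb EX+A^\circ(RY)+D\,\frac m{|m|}.$$
By (2.2) and (4.4), $|D|\le2K|m|$. The last term is read as zero when $m=0$.

Property (ii) follows from the construction. If $\|Y\|_p\le3$, then $0\le D\le\varepsilon$ by (4.4) and (4.5), and (iii) follows from (4.4).

For (i), let $X$ and $X'$ be optimally coupled, and put $\Delta=\mathbb E|X-X'|$. Then $|m-m'|\le\mathbb E|Y-Y'|\le2\Delta$. By (2.2), (4.6) and Lemma B.1, both $A^\circ(RY)$ and $D$ change by at most $C_pL\Delta$. If $m$ and $m'$ are nonzero, then
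$$\Big|D\frac m{|m|}-D'\frac{m'}{|m'|}\Big|\le|D-D'|+\frac{2|D|\,|m-m'|}{|m|}\le|D-D'|+8K\Delta.$$
If one of them is zero, the left-hand side equals $|D-D'|$. This proves (i). ∎

### 4.3 The optimal robustness constant

We can now state the main result.

**Theorem 4.2.** *Let $1<p\le2$, and let $\rho$ be a law invariant coherent risk measure that is finite on $\mathscr L^1$ and is not the expectation. There are $c_1,c_2,\varepsilon_0>0$, depending only on $\rho$ and $p$, such that for all $d\ge3$ and $0\le\varepsilon\le\varepsilon_0$,*
$$c_1\min\Big\{(cd)^{d/2},\frac1\varepsilon\Big\}\le L_\rho(d,\varepsilon)\le c_2\min\Big\{d^{d/2},\frac1\varepsilon\Big\}. \tag{4.7}$$
*For exact fairness,*
$$c_1\Gamma_{d-2}\le L_\rho(d,0)\le K\Gamma_d. \tag{4.8}$$
*If $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\ge1/2$ and $K=1/(1-\alpha)$, then for $d\ge3$ and $0\le\varepsilon\le K^{1/p}/144$,*
$$\frac K{3456}\min\Big\{(cd)^{d/2},\frac{K^{1/p}}\varepsilon\Big\}\le L_\rho(d,\varepsilon)\le C_pK\min\Big\{d^{d/2},\frac{K^{1/p}}\varepsilon\Big\}. \tag{4.9}$$

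**Proof.** The upper bounds follow from Lemma 2.1, Proposition 4.2, Theorem 4.1 and (3.2). The lower bounds in (4.7) and (4.8) follow from Proposition 4.1 with $\pi=1/2$. For (4.9), take $\pi=1/K\le1/2$. Then $\rho(\mathbf 1_F)=1$ and $\rho(-\mathbf 1_F)=0$, so $g=1$, and (4.2) gives the claim. ∎

By (4.8), the exponential factor that remains undetermined at $\varepsilon=0$ is that of the anti-Hadamard problem of [16].

The definition of robustness in [1] also allows a nonlinear modulus in place of $t\mapsto Lt$. This does not help exactly fair rules.

**Corollary 4.1.** *Let $\rho$ be as in Theorem 4.2 and $d\ge3$. Suppose that an asymptotically $0$-fair sequence satisfies (2.3) with right-hand side $h(\mathsf d_K(P,Q))$, where $h$ is nondecreasing. Then $h(1/\Gamma_{d-2})\ge g(1/2)/24$. In particular, no modulus with $h(0+)=0$ serves for all $d$.*

**Proof.** Use (4.1) with $\pi=1/2$, $\varepsilon=0$ and $\Gamma(B)=\Gamma_{d-2}$, together with the test function from the proof of Proposition 4.1. ∎

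**Remark 4.1.** (a) The bounds (4.7) remain true if $\mathsf d_K(P,Q)$ in (2.3) is replaced by a Fortet–Mourier metric of any order. Such a metric dominates $\mathsf d_K$ and coincides with it for laws on the unit ball. For $\pi=1/2$, the laws in Proposition 4.1 are supported in that ball.

(b) Neither exclusion in Theorem 4.2 can be dropped. For the expectation, the rule $A(P)=\mathbb EX$ is fair and 1-Lipschitz. If $K=\infty$, then $g(\pi)/\pi\ge\rho(\mathbf 1_F)/\pi-1$ is unbounded, and (4.2) gives $L_\rho(d,0)=\infty$ for $d\ge3$.

(c) The proof of the upper bound uses $p>1$. We do not know the optimal order under a first moment condition alone.

## 5 Application to risk measures

Theorem 4.2 covers CVaR, nonconstant bounded spectra, expectiles at levels above $1/2$, and the mean–upper semideviation of order one. Our first application shows that, for $p=2$, the sample size needed by the rule of Theorem 4.1 is also free of $d$ when the total volatility is bounded.

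**Proposition 5.1.** *Let $p=2$ and $K<\infty$. Suppose that the standard deviations of $X_1,\dots,X_d$ under $P$ sum to at most one. Then, with probability at least $3/4$, the estimate $A_\varepsilon(P_N)$ is $(\varepsilon+104K/\sqrt N)$-fair for $P$.*

**Proof.** We may assume $\mathbb EX=0$. Then $\|X\|_2\le1$ by Minkowski's inequality. Likewise, the centred $\mathscr L^2$ norm under $P_N$ is at most the sum of the empirical standard deviations, and this sum has second moment at most one. By Theorem 4.1, $A_\varepsilon(P_N)$ is therefore $\varepsilon$-fair for $P_N$ with probability at least $8/9$.

By (2.1), (3.5) and the Rockafellar–Uryasev formula, the values of $\rho(X(I))$ under $P_N$ and $P$ differ by at most $K\Xi$, where
$$\Xi=\sup_{I\subset[d],\,t\in\mathbb R}\Big|\int(x(I)-t)_+\,d(P_N-P)\Big|.$$
For $t<0$ we have $(s-t)_+=s-t+(-s-|t|)_+$. For $t\ge0$ and $\lambda\in[-1,1]^d$ we have
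$$(\langle\lambda,x\rangle-t)_+=(\langle\lambda,x\rangle-t\wedge|x|)_+.$$
Let $X^k$ be the observations and $\epsilon_k$ independent random signs. Symmetrization and the contraction inequality [22, Theorem 4.12] each cost a factor two, and give
$$\mathbb E\Xi\le\frac1{\sqrt N}+\frac4N\Big(\mathbb E\Big|\sum_k\epsilon_kX^k\Big|+\mathbb E\sup_{t\ge0}\Big|\sum_k\epsilon_k(t\wedge|X^k|)\Big|\Big).$$
The first expectation on the right is at most $\sqrt N$. For the second, order the nonzero observations by their norms. The ratios $(t\wedge|X^k|)/|X^k|$ are then nonincreasing and lie in $[0,1]$. Summation by parts and Doob's inequality bound the expectation by $2\sqrt N$. Thus $\mathbb E\Xi\le13/\sqrt N$, and $\Xi\le104/\sqrt N$ with probability at least $7/8$. ∎

**Example 5.1 (CVaR with thirty units).** Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\ge1/2$. In Lemma 4.1 take $\pi=1-\alpha$, $\theta=1$, $n=28$ and
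$$w=(1,-1,-1,2,-3,5,-8,13,\dots).$$
Each entry after the first cancels the sum of all earlier entries of the opposite sign. With $\varepsilon=0$, the lemma gives $e_1=0$ and then $e_i=0$ for every $i$, by induction. Changing one loss in one scenario from $-1$ to $1$ raises the total capital by $1$. Under every fair rule, it changes the allocation by at least $|w|=514{,}229$.

The firm in this example is almost perfectly hedged, but that is not essential. Give $F$ probability $(1-\alpha)/2$, and let unit $i$ lose $|x_i^\pm|$ on a disjoint event of the same probability. Then
$$\rho(X(I))=\tfrac12\sum_{i\in I}|x_i^\pm|+\tfrac12\big(x^\pm(I)\big)_+.$$
The two cores are halved and translated by a common vector, so half of the jump remains. The total capital is now at least half the sum of the stand-alone capitals.

**Example 5.2 (Random exposures).** Exponential instability needs no special arithmetic in $w$. A theorem of Lueker [23] gives an absolute $c_3>0$ with the following property for all large $k$. With probability at least $1-e^{-c_3k}$, every point of $[-1,1]$ is within $e^{-c_3k}$ of a subset sum of $k$ independent uniform variables on $[-1,1]$.

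Let $w_1,\dots,w_{2k}$ be independent and uniform on $[-1,1]$. Take $d=2k+2$, $\theta=4e^{-c_3k}$ and $\varepsilon=0$ in Lemma 4.1. With probability at least $1-2e^{-c_3k}$, both halves of $w$ have Lueker's property.

On that event, fix $i$ in the first half. Choose points $0=s_0,\dots,s_l=w_i$ in $[-1,1]$ with consecutive gaps at most $\theta/4$. Choose subsets $I_j$ of the first half and $J_j$ of the second half such that $I_0=\emptyset$, $I_l=\{i\}$ and
$$|w(I_j)-s_j|\le\theta/4,\qquad|w(J_j)+s_j|\le\theta/4.$$
Lemma 4.1 applies to both $I_j\cup J_j$ and $I_{j-1}\cup J_j$. Hence $e(I_j)=e(I_{j-1})$ for every $j$, and $e_i=0$. The second half is treated in the same way. So all fair allocations satisfy
$$a_i^+-a_i^-=gw_i\qquad(i\le2k),$$
although $\mathsf d_K(P^+,P^-)\le8e^{-c_3k}$.

**Example 5.3 (The nucleolus).** Consider any selection from the core, defined on the $d$-player cost games with nonempty core. Let $\Lambda$ be its Lipschitz constant from the maximum norm to $\ell_1$. Apply the construction of Proposition 4.1 to $\mathrm{CVaR}_{1/2}$ with $\pi=1/2$, $\varepsilon=0$ and $\Gamma(B)=\Gamma_{d-2}$. The resulting games $v^\pm(I)=(x^\pm(I))_+$ differ by at most $2\theta$, while their cores are at least $\theta\Gamma_{d-2}/2$ apart. Hence
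$$\Lambda\ge\Gamma_{d-2}/4=d^{d/2}e^{O(d)}.$$
This applies in particular to the nucleolus. By (4.3), the best selection has $\Lambda\le\Gamma_d$.

**Example 5.4 (An unbounded spectrum).** The proportional hazard risk measure is
$$\rho(Y)=\int_0^1\gamma s^{\gamma-1}Y^\downarrow(s)\,ds,\qquad1/p<\gamma<1.$$
It is finite on $\mathscr L^p$ and has $K=\infty$. Put
$$\kappa=\gamma-\frac1p,\qquad\chi=1+\frac1p-2\gamma=1-\gamma-\kappa.$$
We claim that if $\chi\ne0$, then as $\varepsilon\to0$,
$$\sup_dL_\rho(d,\varepsilon)\asymp\varepsilon^{-\max\{1,\,(1-\gamma)/\kappa\}}, \tag{5.1}$$
with constants depending only on $\gamma$ and $p$.

For the lower bound, note that $g(\pi)\ge\pi^\gamma-\pi\ge(1-2^{\gamma-1})\pi^\gamma$ for $\pi\le1/2$. Inequality (4.2) with $\pi=1/2$ and $d\to\infty$ gives the order $1/\varepsilon$. Next take $\pi$ to be a large constant multiple of $\varepsilon^{1/\kappa}$, so that $\varepsilon_\pi\ge\varepsilon$. Then (4.2) gives the order $\pi^{\gamma-1}\asymp\varepsilon^{-(1-\gamma)/\kappa}$.

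For the upper bound, split the measure $\nu_\sigma$ of the spectrum along the intervals $(2^{-k-1},2^{-k}]$. This writes $\rho=\sum_{k\ge0}\mu_k\rho_k$, where $\sum_k\mu_k=1$, $\mu_k\le2^{-k\gamma}$, and $\rho_k$ has a spectrum bounded by $2^{k+1}$. On $\mathscr M_p$, Hölder's inequality gives
$$0\le\rho_k(X(I))-\mathbb EX(I)\le2^{(k+1)/p}.$$
Choose $k_0$ with $2^{-k_0\kappa}\asymp\varepsilon$ and $\sum_{k>k_0}\mu_k2^{(k+1)/p}\le\varepsilon/2$. For $k>k_0$, allocate $\rho_k$ by the mean vector. For $k\le k_0$, use Theorem 4.1 with tolerance $\tau_k/\mu_k$, where the $\tau_k$ are proportional to $2^{k\chi/2}$ and sum to $\varepsilon/2$. The mixture of these rules with weights $\mu_k$ is $\varepsilon$-fair on $\mathscr M_p$. Its Lipschitz constant is at most a constant times
$$2^{k_0(1-\gamma)}+\frac1\varepsilon\Big(\sum_{k\le k_0}2^{k\chi/2}\Big)^2.$$
For $\chi\ne0$ this has the order in (5.1), and Lemma 2.1 completes the proof.

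## Appendix A

**Proof of Lemma 3.1.** We first show how to join two invertible 0–1 matrices $B$ and $B'$, in the spirit of the supermultiplicativity results of [16]. Take $s^*$ attaining $\Gamma(B)$, and a set $I$ with $|(B^{-1}s^*)(I)|\ge\Gamma(B)/2$. Take $y'$ from (3.1) for $B'$. Define
$$B*B'=\begin{pmatrix}B&0\\ y'\mathbf 1_I^{\mathsf T}&B'\end{pmatrix}.$$
This is an invertible 0–1 matrix. Its inverse maps $(s,s')$ to
$$\big(B^{-1}s,\ B'^{-1}s'-(B^{-1}s)(I)\,B'^{-1}y'\big).$$
Evaluating at $(s^*,0)$ for the lower bound, and using the triangle inequality for the upper bound, we get
$$\Gamma(B)\Big(1+\frac{\Gamma(B')}4\Big)\le\Gamma(B*B')\le3\,\Gamma(B)\Gamma(B'). \tag{A.1}$$
In particular, joining the $1\times1$ matrix $(1)$ multiplies $\Gamma$ by a factor in $[5/4,3]$.

If $G\le3$, take $B=(1)$. Suppose $G>3$. Let $k$ be the largest integer with $\Gamma_k\le G/3$, and let $l$ be the largest integer with $\Gamma_l\le G/(3\Gamma_k)$. By (3.2), $\Gamma_{j+1}/\Gamma_j\le C^j$ for all $j\ge1$. The maximality of $k$ gives
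$$(c_0l)^{l/2}\le\Gamma_l\le C^k,\qquad\text{so}\qquad l\le\frac{Ck}{\log(k+1)}.$$
Join extremal matrices of orders $k$ and $l$. By (A.1) and the maximality of $l$, the result has $\Gamma$ between $G/(12C^l)$ and $G$. Keep joining $(1)$ as long as $\Gamma<G/3$. After at most $Cl$ steps we have a matrix $B$ with $G/3\le\Gamma(B)\le G$.

Let $m$ be the order of $B$ plus two. Then $k\le m\le k+Ck/\log(k+1)$, which implies $m\log m\le k\log k+Ck$. Hence
$$G\ge\Gamma_k\ge(c_0k)^{k/2}\ge(cm)^{m/2}$$
for an absolute $c>0$. With this $c$, the hypothesis gives $(cd)^{d/2}\ge G>1$. Thus $cd>1$, and $j\mapsto(cj)^{j/2}$ is strictly increasing for $j\ge d$. It follows that $m\le d$. ∎

## Appendix B

For $\tau\in(0,\infty]$ let $R_\tau y=y\min\{1,\tau/|y|\}$. For an integrable random vector $Y$, put $\tau=\infty$ if $\|Y\|_p\le3$. Otherwise let $\tau$ be the unique number with $\mathbb E(|Y|\wedge\tau)^p=3^p$. Define $RY=R_\tau Y$.

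**Lemma B.1.** *For all integrable $Y$ and $Y'$, we have $\mathbb E|RY-RY'|\le3\,\mathbb E|Y-Y'|$.*

**Proof.** Let $\tau\le\tau'$ be the two levels, and put $\Delta=\mathbb E|Y-Y'|$. The case $\tau=\infty$ is trivial. Otherwise $\mathbb E(|Y'|\wedge\tau')^p\le3^p=\mathbb E(|Y|\wedge\tau)^p$, and
$$\begin{aligned}
p\tau^{p-1}\,\mathbb E\big[|Y'|\wedge\tau'-|Y'|\wedge\tau\big]
&\le\mathbb E\big[(|Y'|\wedge\tau')^p-(|Y'|\wedge\tau)^p\big]\\
&\le\mathbb E\big[(|Y|\wedge\tau)^p-(|Y'|\wedge\tau)^p\big]\le p\tau^{p-1}\Delta.
\end{aligned}$$
Hence $\mathbb E|R_{\tau'}Y'-R_\tau Y'|\le\Delta$. The radial projection $R_\tau$ is 2-Lipschitz in every norm, so $\mathbb E|R_\tau Y'-R_\tau Y|\le2\Delta$. Adding the two bounds proves the lemma. ∎
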